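# How Large Can the Skew-Symmetric Field Be in the Complete Decomposition of SDEs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which pointwise bounds on the skew-symmetric field $Q$ make the complete decomposition of stochastic differential equations deliver its prescribed marginals. We work with smooth coefficients and smooth, positive, decaying marginals in dimension $d\ge3$. For positive-definite diffusion $D$, the worst explosion probability caused by a field of relative size at most $q$ is between one and two times the worst caused by enlarging $D$ by a factor of at most $1+q^2$. Both constants are optimal over general reference currents. For $D=0$, an arbitrarily small field can cause explosion with probability arbitrarily close to one. Finally, let $D=I$ and let the marginals decay rapidly and have a non-constant harmonic moment, such as a moving mean. Then every temperate bound on $Q$ that admits an SDE with these marginals and polynomially bounded drift also admits an SDE that explodes.

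## 1 Introduction

Samplers and generative models are often designed by fixing the marginal densities $p(x,t)$ first and choosing the dynamics afterwards. Non-reversible Langevin samplers add a circulation to speed up convergence [10, 14], and diffusion models exchange drift for noise [11]. Duffield [5] collected these choices in one formula. Let $\phi$ solve $\partial_tp=-\Delta(\phi p)$ with $\phi p\to0$ at infinity, and put $J_\phi=\nabla(\phi p)$. The decomposition is

$$
dx=\frac1p\Big(J+\nabla\cdot[p(D+Q)]\Big)dt+\sqrt{2D}\,dw,\qquad x_0\sim p(\cdot,0), \tag{1}
$$

with $J=J_\phi$, a positive-semidefinite field $D$ and a skew-symmetric field $Q$. The last two fields are presented as free parameters.

Solving the Fokker–Planck equation of (1) is weaker than being the law of its solution. The first property holds for every $D$ and $Q$, and it is what [5] verifies. The second can fail even with smooth coefficients, because paths can reach infinity in finite time [3]. The natural improvement of the decomposition is therefore a bound on $Q$ that excludes explosion and keeps the SDEs of interest.

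We show how far this improvement can go, under the smoothness and decay assumptions of Appendix B.

- With positive-definite noise, a field of relative size $q$ is as dangerous as multiplying the noise by at most $1+q^2$, to within a factor of two (Theorem 1). For $D=I$ and $J=J_\phi$, the critical power law is $|Q|\approx|x|^{1-d/2}p^{-1/2}$.
- Without noise, no positive continuous bound excludes explosion (Theorem 2).
- Representing Brownian motion with drift already requires $p|Q|$ of order $|x|^{1-d}$, far beyond the critical size. For $D=I$, rapidly decaying marginals and temperate bounds, this conflict occurs exactly when some harmonic moment changes (Theorem 3).

## 2 Limits of the Decomposition

A *current* is a smooth vector field $J$ with $\partial_tp+\nabla\cdot J=0$. We allow any current in (1), since this also covers perturbations of a given SDE. The *loss* $\ell(D,Q)$ is the probability that (1) explodes by time $T$. For $D\succ0$ and for $D=0$, the density of the surviving paths is at most $p$. Hence (1) has marginals $p$ if and only if its loss is zero.

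For $D\succ0$ we measure $Q$ by

$$[Q]_D=|D^{-1/2}QD^{-1/2}|.$$

An *envelope* is a continuous function $q(x,t)\ge0$. It is *safe* if $\ell(D,Q)=0$ for every smooth skew-symmetric $Q$ with $[Q]_D\le q$ everywhere.

> **Theorem 1.** Let $J$ be a current, $D$ a smooth positive-definite field and $q$ an envelope. Taking suprema over smooth fields, define
> $$L=\sup_{[Q]_D\le q}\ell(D,Q),\qquad \Lambda=\sup_{D\preceq D'\preceq(1+q^2)D}\ell(D',0).$$
> Then
> $$\Lambda\le L\le2\Lambda. \tag{2}$$
> Neither constant can be improved over all choices of $(p,J,D,q)$.

*Proof.* See Appendix C. For the lower bound, thin alternating shear layers imitate any admissible $D'$. For the upper bound, we choose $D'$ to imitate the flux generated by a given $Q$, with an error of at most half the energy. ∎

The theorem needs no uniform ellipticity and no bounds on derivatives. The relative size $[Q]_D$ is undefined when $D=0$, and the picture is then different.

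> **Theorem 2.** Let $J$ be a current, $D=0$, $q>0$ a continuous function and $\varepsilon>0$. For every smooth skew-symmetric $Q^0$ there is a smooth skew-symmetric $Q$ with $|Q|\le q$ such that the two resulting ODEs, started at the same point $x_0\sim p(\cdot,0)$, have the same trajectory with probability at least $1-\varepsilon$. Moreover, some such $Q$ has $\ell(0,Q)\ge1-\varepsilon$ for a suitable choice of $Q^0$.

*Proof.* See Appendix D. We subtract from $pQ^0$ a close approximation whose spatial gradient vanishes along most trajectories. ∎

We next ask how large $Q$ must be to represent an ordinary SDE. Take $J=J_\phi$ and $D=I$. Call $Q$ *tame* if the resulting probability current $J_\phi+\nabla\cdot(pQ)$ decays faster than every power of $|x|$, uniformly in $t$. Suppose $p$ decays rapidly and is the marginal law of $dx=b\,dt+\sqrt2\,dw$, with $b$ smooth and polynomially bounded. That SDE has current $bp-\nabla p$, so every $Q$ representing it is tame.

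Put $V=(1+q^2)p$. Call $q$ *temperate* if for each $t$ there is $N\ge1$ such that

$$V(y,t)\le(2+|x|)^NV(x,t)\quad\text{whenever }|y-x|\le(2+|x|)^{-N}.$$

This holds if $\nabla\log V$ has polynomial growth. In particular, it holds for all envelopes $c(1+|x|)^\alpha p^{-\beta}$ when the score has polynomial growth.

> **Theorem 3.** Let $p$ decay rapidly, $J=J_\phi$ and $D=I$.
>
> (a) For every tame $Q$ and every homogeneous harmonic polynomial $H$ of degree $k\ge1$,
> $$\lim_{R\to\infty}\int_{|x|=R}p\,\nabla H^\top Q\,n\,dS=\frac{d+k-2}{d+2k-2}\;\frac{d}{dt}\int Hp\,dx. \tag{3}$$
>
> (b) There exist a safe temperate envelope $q$ and a tame $Q$ with $|Q|\le q$ if and only if $\int Hp\,dx$ is constant in $t$ for every harmonic polynomial $H$.

*Proof.* See Appendix E. A changing harmonic moment gives $J_\phi$ a polynomial tail. Cancelling that tail forces $Q$ to be so large throughout a cone that Theorem 1 produces an explosion. ∎

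## 3 Related Work

The stationary case of (1) is the recipe of Ma, Chen and Fox [14]. Lee and Trutnau [13] give a recent rigorous characterization of infinitesimal invariance through skew-symmetric fields, and obtain non-explosion from separate Lyapunov conditions. The use of a Poisson equation to construct a current goes back to Moser's method; see [4].

The closest earlier results are sufficient conditions. Takeda and Trutnau [15] and Gim and Trutnau [8] prove conservativeness criteria for non-symmetric divergence-form operators. Bogachev, Röckner and Shaposhnikov [3] show that a probability solution of a Fokker–Planck equation is realized by a process if $(|D|+|b\cdot x|)/(1+|x|^2)$ is integrable against it. In (1), the drift $b$ contains derivatives of $Q$.

Cutoff conditions on the skew-symmetric field itself appear in the work of Gräfner and Perkowski [9] on singular drifts, where the exponent $(d-2)/2$ arises at a point singularity. Related energy conditions appear in the recurrence theorems of Gaudillière and Landim [7]. Our Lemma 1 is an estimate of this known kind, and Lemma 2 is a parabolic relative of the Thomson principle. Zhikov [18] gave examples of non-uniqueness for elliptic equations with unbounded skew-symmetric coefficients. To our knowledge, these works contain neither a converse for every envelope nor a two-sided estimate such as (2).

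The factor $1+q^2$ comes from Taylor dispersion [17] and is familiar from the effective diffusivity bounds of Avellaneda and Majda [2]. We use it through the lamination method of homogenization theory [16]. Theorem 2 follows the idea of Alberti's Lusin theorem for gradients [1], with an exceptional set made of whole trajectories.

## 4 Some Corollaries

Call a continuous positive-definite matrix field $V(x)$ *recurrent* if there are compactly supported Lipschitz functions $0\le\chi_j\le1$ with $\chi_j\to1$ pointwise and $\int\nabla\chi_j^\top V\nabla\chi_j\to0$. Otherwise call it *transient*. This is the usual criterion for symmetric diffusions [6]. The lemmas used below are proved in Appendix C.

### 4.1 Autonomous SDEs

**Corollary 1.** *Let $p=\pi(x)$ and $J=0$, and let $D\succ0$ and $q$ be independent of time. Then $q$ is safe if and only if $(1+q^2)\pi D$ is recurrent. In the transient case, some time-independent $Q$ with $[Q]_D\le q$ has positive loss.*

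*Proof.* In the recurrent case, apply Lemma 1 to $\chi_j$. The transient case is Lemma 5. ∎

This identifies exactly the envelopes within which the positive-definite recipe of [14] always preserves its target.

### 4.2 A Threshold Common to All Marginals

**Corollary 2.** *Let $J=J_\phi$ and $D=I$, and suppose $(1+q^2)p=W(|x|)$ for a continuous function $W$. Then $q$ is safe if and only if*

$$\int_1^\infty\frac{dr}{r^{d-1}W(r)}=\infty.$$

*For any $c>0$, the envelope $c(1+|x|)^\alpha p^{-1/2}$ is safe if and only if $\alpha\le1-d/2$.*

*Proof.* If the integral converges, use Lemma 4. Otherwise, given $R$, choose $R'$ with $I_R=\int_R^{R'}dr/(r^{d-1}W)\ge R$. Let $\chi$ equal $1$ on $B_R$, vanish outside $B_{R'}$, and equal $I_R^{-1}\int_{|x|}^{R'}dr/(r^{d-1}W)$ in between. Then

$$\int W|\nabla\chi|^2\le |S^{d-1}|/R,\qquad \int|J_\phi\cdot\nabla\chi|\le CR^{-\gamma},$$

where the second bound follows from (5). Letting $R\to\infty$ in Lemma 1 gives zero loss.

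For $\alpha\le1-d/2$ we have $(1+q^2)p\le C(1+|x|)^{2-d}$, so the first part applies. For larger $\alpha$ we have $(1+q^2)p\ge c^2(1+|x|)^{2\alpha}$, so Lemma 4 applies. ∎

For standard Gaussian marginals, the critical size is $|x|^{1-d/2}e^{|x|^2/4}$.

### 4.3 SDE Matching

The matching formula of [5, Section 4.2] is (1) with $J$ the current of a given SDE. For $D\succ0$, Lemma 1 with cutoffs $\chi(x/R)$ shows that it preserves the marginals whenever

$$\int_0^T\!\!\int\left(\frac{|J|}{1+|x|}+\frac{(1+[Q]_D^2)\,|D|\,p}{1+|x|^2}\right)dx\,dt<\infty.$$

The relative size of $Q$ cannot be replaced by its absolute size. Given any continuous $\epsilon(x)>0$, take $D=\mu I$ with $\mu$ smooth and $0<\mu\le\min(\epsilon,p\epsilon^2)$, and take $q=\epsilon/\mu$. Then $(1+q^2)pD\succeq I$. Lemma 4 gives an exploding SDE with $|D|\le\epsilon$ and $|Q|\le\epsilon$.

### 4.4 Brownian Motion with Drift

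The SDE $dx=e_1dt+\sqrt2\,dw$ with $x_0\sim\mathcal N(0,I)$ has marginals $\mathcal N(te_1,(1+2t)I)$. Let $F=\nabla\Delta^{-1}p$ be the radial field about $te_1$ with divergence $p$, so that $|F|\asymp|x|^{1-d}$ at infinity. Direct differentiation gives

$$\phi p=F_1-p,\qquad pQ=e_1F^\top-Fe_1^\top.$$

Thus $p|Q|=O(|x|^{1-d})$. Formula (3) with $H=x_1$ shows that this order is optimal: every $Q$ representing this SDE satisfies

$$\sup_{|x|=R}p|Q|\ge cR^{1-d}\quad\text{for all large }R.$$

Up to a factor $|x|$, the required size of $Q$ is the square of the safe size in Corollary 2.

### 4.5 Generative Denoising Models

Let $p$ be the law of $s(t)(y+\sigma(t)z)$, as in [11]. Here $y$ is uniform on a finite data set, $z$ is standard Gaussian, and $s,\sigma$ are smooth and positive on $[0,T]$. For $H$ harmonic and homogeneous of degree $k$, the mean value property gives

$$\int Hp\,dx=s(t)^k\,\mathbb EH(y).$$

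If $s$ is constant, all harmonic moments are conserved. This is the case in which $\phi$ has the simple form found in [5, Section 4.4].

Suppose instead that $s$ is not constant and some data point $y_1$ is nonzero. Choose $\xi\in\mathbb C^d$ with $\xi\cdot\xi=0$ and $\xi\cdot y_1\ne0$. The polynomials $(\xi\cdot x)^k$ are harmonic. By Newton's identities, the power sums $\sum_i(\xi\cdot y_i)^k$, $k\ge1$, cannot all vanish. Hence some harmonic moment changes. For $D=I$, Theorem 3 then shows that no safe temperate envelope contains a tame field. This includes variance-preserving schedules.

For every schedule as above, Theorem 2 shows that an arbitrarily small $Q$ can make the probability flow ODE explode with probability close to one.

## 5 Discussion

The skew-symmetric field leaves the Fokker–Planck equation unchanged, but it can carry probability to infinity. With positive-definite noise, Theorem 1 measures the worst such loss to within a factor of two. Theorem 3 shows that, for $D=I$ and rapidly decaying marginals with a changing harmonic moment, no temperate size bound both prevents this loss and retains the ordinary SDEs. The obstruction is the far field of $\phi$. A design rule for such marginals must therefore use a different reference current, as in Section 4.3, or use more information about $Q$ than a temperate bound on its size.

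Several cases remain open. We do not treat degenerate nonzero $D$, as in underdamped Langevin dynamics. Our example attaining the constant two uses a current other than $J_\phi$, so a smaller constant may hold for $J_\phi$. Finally, our exploding fields oscillate rapidly, and bounds on their derivatives would lead to different thresholds.

## Appendix A. Notation

- The operators $\nabla$ and $\Delta$ act on $x$, and $(\nabla\cdot A)_i=\sum_j\partial_jA_{ij}$. For skew-symmetric $K$, the vector field $\nabla\cdot K$ is divergence-free.
- For matrices, $|\cdot|$ is the operator norm and $\preceq$ is the positive-semidefinite order.
- We write $p_t=p(\cdot,t)$, and similarly for other functions of $(x,t)$. The symbol $\iint$ denotes integration over $\mathbb R^d\times[0,T]$.
- For $a\succ0$, we set $|v|_a^2=v^\top av$ and $\|v\|_a^2=\iint|v|_a^2$. Also $\|f\|_1=\iint|f|$.
- $B_R$ is the open ball of radius $R$ about the origin, and $n$ is its outward normal.
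- $\Phi$ is the decaying fundamental solution, with $-\Delta\Phi=\delta_0$.

## Appendix B. Assumptions

Throughout, $d\ge3$ and $0<T<\infty$. The fields $J,D,Q$ are smooth on $\mathbb R^d\times[0,T]$. The density $p$ is smooth and positive, with $\int p_t=1$. For some $\gamma\in(0,1)$, we assume that $p$ and each of its derivatives are

$$O\big((1+|x|)^{-d-\gamma}\big)\quad\text{uniformly in }t. \tag{4}$$

We say that $p$ *decays rapidly* if (4) holds for every $\gamma>0$.

The scalar field is given by $\phi p=u:=\Phi*\partial_tp$. Its current satisfies

$$|J_\phi|\le C(1+|x|)^{1-d-\gamma}. \tag{5}$$

To see this, use $\int\partial_tp=0$ to write

$$\nabla u(x)=\int[\nabla\Phi(x-y)-\nabla\Phi(x)]\,\partial_tp(y)\,dy.$$

For $|y|\le|x|/2$ the bracket is $O(|y||x|^{-d})$, which gives a contribution of the order in (5). The remaining region contributes at most a constant times

$$\int_{|y|>|x|/2}\big(|x-y|^{1-d}+|x|^{1-d}\big)|y|^{-d-\gamma}dy=C|x|^{1-d-\gamma}.$$

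We use standard linear parabolic theory [12, Chapter IV]. On a ball, a uniformly parabolic equation with smooth coefficients, zero boundary values and initial data in $C_c^\infty$ has a unique solution smooth on the closed cylinder. The comparison principle holds, as do local Schauder estimates up to the initial time.

## Appendix C. Proof of Theorem 1

Put $a=pD$, $K=pQ$, $A=a+K$ and $J_K=J+\nabla\cdot K$. Note that $[K]_a=[Q]_D$. Define

$$
\mathcal P_A\theta=\partial_t(p\theta)+\nabla\cdot(\theta J-A\nabla\theta)
=p\,\partial_t\theta+J_K\cdot\nabla\theta-\nabla\cdot(a\nabla\theta).
$$

A density $p\theta$ solves the Fokker–Planck equation of (1) exactly when $\mathcal P_A\theta=0$. In particular $\mathcal P_A1=0$.

### C.1 Two Tests for Explosion

Choose smooth cutoffs $0\le\chi_R\le1$, compactly supported in $B_R$, equal to one on $B_{R/2}$ and increasing in $R$. On $B_R\times[0,T]$, with zero lateral boundary values, solve

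$$
\begin{aligned}
\mathcal P_Ah_R&=0,& h_R(\cdot,0)&=\chi_R,\\
p\,\partial_tg_R+J_K\cdot\nabla g_R+\nabla\cdot(a\nabla g_R)&=0,& g_R(\cdot,T)&=\chi_R.
\end{aligned}
$$

Extend both solutions by zero. They lie in $[0,1]$ and increase with $R$ to limits $h$ and $g$. The equations are the forward and backward equations of (1) killed on leaving $B_R$. Hence $ph$ is the density of the surviving paths, and $g_0(x)$ is the probability of survival from $x$. With $\ell=\ell(D,Q)$,

$$\int p_T(1-h_T)=\int p_0(1-g_0)=\ell.$$

By Schauder estimates $h_R\to h$ locally smoothly, so $\mathcal P_Ah=0$ and $h_0=1$.

Multiply each equation by its solution and integrate, using $\partial_tp+\nabla\cdot J_K=0$. This gives

$$
\begin{aligned}
\lim_R\|\nabla h_R\|_a^2&=\tfrac12\int p_T(1-h_T^2)\le\ell,\\
\lim_R\|\nabla g_R\|_a^2&=\tfrac12\int p_0(1-g_0^2)\le\ell.
\end{aligned} \tag{6}
$$

Fatou's lemma also gives $\|\nabla h\|_a^2\le\ell$.

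**Lemma 1.** *For every compactly supported Lipschitz function $0\le\chi(x)\le1$,*

$$\ell\le2\int p_0(1-\chi)+2\iint|J\cdot\nabla\chi|+\|\nabla\chi\|_a^2+\|K\nabla\chi\|_{a^{-1}}^2.$$

*The last two terms sum to at most $\iint(1+[Q]_D^2)|\nabla\chi|_a^2$.*

*Proof.* Test $\mathcal P_Ah=0$ against $\chi$ and use $\ell\le1-\int p_Th_T\chi$. We obtain

$$\ell\le\int p_0(1-\chi)+\iint|J\cdot\nabla\chi|+\sqrt\ell\,\|A^\top\nabla\chi\|_{a^{-1}}.$$

Skew-symmetry gives $|A^\top v|_{a^{-1}}^2=|v|_a^2+|Kv|_{a^{-1}}^2$. Now apply $\sqrt{xy}\le(x+y)/2$. ∎

**Lemma 2.** *Let $\theta$ be smooth and bounded, and suppose $\mathcal P_A\theta=\nabla\cdot G+f$ with $G,f$ smooth and $\|G\|_{a^{-1}}+\|f\|_1<\infty$. Then*

$$\int p_0\theta_0-\int p_T\theta_T\le(\sup\theta_0-\inf\theta)\,\ell+\sqrt\ell\,\|G\|_{a^{-1}}+\|f\|_1.$$

*Proof.* The measure $d\nu_R=-n\cdot a\nabla g_R\,dS\,dt$ on the lateral boundary is nonnegative, because $g_R$ is nonnegative and vanishes there. Multiply the equation by $g_R$ and integrate by parts:

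$$
\int p_T\theta_T\chi_R-\int p_0\theta_0g_R(\cdot,0)-\int\theta\,d\nu_R
=\iint(fg_R-G\cdot\nabla g_R).
$$

The same identity for the function $1$, with $G=f=0$, shows that the mass of $\nu_R$ tends to $\ell$. Let $R\to\infty$ and use (6). Finally, note that $\int p_0\theta_0(1-g_0)\le\ell\sup\theta_0$. ∎

### C.2 The Lower Bound

**Lemma 3.** *Let $a'$ and $\theta$ be smooth, with $a\preceq a'\preceq(1+q^2)a$, and let $\delta>0$. There are a smooth skew-symmetric $K$ and smooth $\omega,G,f$ such that*

$$[K]_a\le q,\qquad |\omega|\le\delta,\qquad\|G\|_{a^{-1}}+\|f\|_1\le\delta,$$

$$\mathcal P_{a+K}(\theta+\omega)=\mathcal P_{a'}\theta+\nabla\cdot G+f. \tag{7}$$

*If all the data are independent of time, then $K,\omega,G$ can be taken independent of time, with $f=0$.*

*Proof.* Put $E=\nabla\theta$ and $m=a'-a$. We will construct $K$, $\omega$ and a divergence-free vector field $Z$, and set

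$$G=a'E-(a+K)(E+\nabla\omega)+Z+\omega J,\qquad f=\partial_t(p\omega).$$

Then (7) holds identically.

It suffices to work in one shell $U=\{j-1<|x|<j\}\times(0,T)$, with $K,\omega,Z$ compactly supported in $U$, and to make $\sup|\omega|$ and the errors on $U$ arbitrarily small. The constructions on different shells have disjoint, locally finite supports, and we can choose their errors to be summable.

*Constant coefficients.* Fix $\tau\in(0,1)$ and $z_*\in U$, and mark values at $z_*$ with a star. Set $v=0$ if $m_*E_*=0$, and otherwise

$$v=(1-\tau)\frac{m_*E_*}{(E_*^\top m_*E_*)^{1/2}}.$$

Since $0\preceq m_*\preceq q_*^2a_*$, we have

$$(v\cdot E_*)v=(1-\tau)^2m_*E_*,\qquad |v|_{a_*^{-1}}\le(1-\tau)q_*.$$

Choose $\xi$ with $\xi\cdot v=0$ and $|\xi|_{a_*}=1$, and put

$$K_*=v(a_*\xi)^\top-(a_*\xi)v^\top.$$

The vectors $a_*^{-1/2}v$ and $a_*^{1/2}\xi$ are orthogonal, so $[K_*]_{a_*}=|v|_{a_*^{-1}}$. For every real $\sigma$, expansion gives

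$$
(a_*+\sigma K_*)\big(E_*+\sigma(v\cdot E_*)\xi\big)
=a_*E_*+\sigma^2(v\cdot E_*)v+\sigma(\xi^\top a_*E_*)v. \tag{8}
$$

*Covering.* Either $K_*=0$ or $[K_*]_{a_*}<q_*$. Therefore, on every sufficiently small space-time ball about $z_*$,

$$[K_*]_a\le q,\qquad |a-a_*|+|E-E_*|+|mE-m_*E_*|\le\tau.$$

By Vitali's covering theorem, finitely many disjoint closed balls of this kind cover $U$ up to measure $\tau$. On each ball choose a smooth cutoff $0\le\eta\le1$, supported in its interior and equal to one outside a fraction $\tau$ of its volume.

*Oscillation.* Let $s$ be smooth and periodic with mean zero. Require $|s|\le1$, with $|s|=1$ outside a fraction $\tau$ of each period. Let $S$ be a periodic primitive of $s$. On each ball put $\sigma=\eta\,s(N\xi\cdot x)$ and $\psi=N^{-1}\eta\,S(N\xi\cdot x)$, and define

$$
K=\sigma K_*,\qquad \omega=(v\cdot E_*)\psi,\qquad
Z=\frac{\xi^\top a_*E_*}{|\xi|^2}\,\nabla\cdot\big[\psi(v\xi^\top-\xi v^\top)\big].
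$$

Set these fields to zero off the balls. Then $[K]_a\le q$ and $\nabla\cdot Z=0$. Since the phase does not depend on time, both $\omega$ and $f$ are $O(1/N)$.

We have $\nabla\psi=\sigma\xi+O(1/N)$, so $Z$ equals the last term of (8) up to $O(1/N)$. Consequently, on each ball,

$$G=(1-\sigma^2)m_*E_*+O(\tau)+O(1/N).$$

The constant in $O(\tau)$ depends only on bounds for the data on $\overline U$. For large $N$, we have $\sigma^2=1$ outside a fraction $3\tau$ of each ball. Off the balls, $G=mE$ is bounded and the remaining set has measure at most $\tau$. Thus

$$\limsup_{N\to\infty}\int_U|G|_{a^{-1}}^2\le C_U\tau.$$

Choose $\tau$ small and then $N$ large. For time-independent data, make the same construction with spatial balls. ∎

*Proof of $\Lambda\le L$.* Fix an admissible $D'$, with loss $\ell'=\ell(D',0)$ and surviving density $ph'$. Apply Lemma 3 with $a'=pD'$ and $\theta=h'$, and put $Q=K/p$. Since $\mathcal P_{a'}h'=0$, Lemma 2 applied to $h'+\omega$ gives

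$$\ell'-2\delta\le(1+2\delta)\,\ell(D,Q)+\delta.$$

Let $\delta\to0$ and take the supremum over $D'$. ∎

### C.3 The Upper Bound

*Proof of $L\le2\Lambda$.* Fix $Q$ with $[Q]_D\le q$, and let $\ell$ and $h$ be as in C.1. We seek

$$a'=a^{1/2}(I+M)a^{1/2},\qquad 0\preceq M\preceq q^2I.$$

For any such smooth field,

$$\mathcal P_{a'}h=\nabla\cdot G,\qquad G=(A-a')\nabla h.$$

At a given point, put $e=a^{1/2}\nabla h$ and $y=a^{-1/2}A\nabla h$. Then $y-e$ is orthogonal to $e$ and has length at most $q|e|$. Moreover,

$$|G|_{a'^{-1}}^2=\Psi(M):=y^\top(I+M)^{-1}y-2|e|^2+e^\top(I+M)e.$$

The function $\Psi$ is convex. We claim that some admissible $M$ has $\Psi(M)\le|e|^2/2$.

If $y=e$, take $M=0$. Otherwise let $\kappa=|y-e|/|e|\le q$, and let $\hat e,\hat y$ be the unit vectors along $e,y$. For a unit vector $v$,

$$\Psi(\kappa^2vv^\top)=\kappa^2|e|^2\Big[1-v^\top(\hat y\hat y^\top-\hat e\hat e^\top)v\Big].$$

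The largest eigenvalue of $\hat y\hat y^\top-\hat e\hat e^\top$ is the sine of the angle between these vectors, namely $\lambda=\kappa/\sqrt{1+\kappa^2}$. Taking $v$ to be its eigenvector gives

$$\Psi(\kappa^2vv^\top)=\frac{\lambda^2}{1+\lambda}|e|^2\le\tfrac12|e|^2,$$

as claimed.

Now fix $\delta>0$. At each point, shrink the chosen $M$ by a factor slightly below one. The resulting constant matrix is admissible in a neighbourhood of that point and satisfies $\Psi(M)\le\frac12|e|^2+\delta p$ there. A partition of unity and convexity give a smooth admissible field $M$ obeying this inequality everywhere. By (6),

$$\|G\|_{a'^{-1}}^2\le\ell/2+\delta T.$$

Apply Lemma 2 to the SDE with fields $(a'/p,0)$ and to $\theta=h$. The loss of that SDE is at most $\Lambda$. Letting $\delta\to0$, we obtain

$$\ell\le\Lambda+\sqrt{\Lambda\ell/2}.$$

If $\ell>2\Lambda$, the right side is smaller than $\ell$. Hence $\ell\le2\Lambda$. ∎

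### C.4 Transient Envelopes

**Lemma 4.** *If $V_t=(1+q_t^2)p_tD_t$ is transient for a set of times of positive measure, then $q$ is not safe. The field $V_t$ is transient if $V_t\succeq W(|x|)I$ for all large $x$ in some nonempty open cone, where $W>0$ is continuous and $\int_1^\infty dr/(r^{d-1}W)<\infty$.*

*Proof.* By a partition of unity, choose a smooth scalar field $\kappa$ with

$$\max\{1,(1+q^2)/2\}\le\kappa\le1+q^2. \tag{9}$$

Suppose $\ell(\kappa D,0)=0$. The corresponding functions $h_R$ then increase to one, and (6) gives $\iint|\nabla h_R|_V^2\to0$. Along a subsequence, the spatial energy tends to zero for almost every $t$. Thus $V_t$ is recurrent for almost every $t$. Under the hypothesis we therefore have $\ell(\kappa D,0)>0$, and (2) shows that $q$ is not safe.

For the second claim, let $\chi$ be compactly supported and Lipschitz. Cauchy–Schwarz along almost every ray gives

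$$
\chi(\rho n)^2\le\int_\rho^\infty|\nabla\chi(rn)|^2W(r)r^{d-1}dr\;\int_\rho^\infty\frac{dr}{r^{d-1}W(r)}. \tag{10}
$$

Integrate over directions in the cone and over a unit interval of large $\rho$. Functions whose energy tends to zero must tend to zero in $L^2$ on this region, so they cannot converge pointwise to one. ∎

**Lemma 5.** *In the setting of Corollary 1, if $(1+q^2)\pi D$ is transient, then some time-independent $Q$ with $[Q]_D\le q$ has positive loss.*

*Proof.* Choose $\kappa$ in (9) independent of time, and put $a'=\kappa a$. By the preceding proof, $\ell'=\ell(\kappa D,0)>0$. Let $\pi h'$ be the surviving density, and put

$$\vartheta=\int_0^Th'\,dt,\qquad\beta=1-h'_T.$$

Then $\vartheta$ is bounded, $\mathcal P_{a'}\vartheta=\pi\beta$ and $\int\pi\beta=\ell'$. The time-independent part of Lemma 3 gives $A=a+K$ and $\omega$ with

$$\mathcal P_A(\vartheta+\omega)=\pi\beta+\nabla\cdot G,\qquad\|G\|_{a^{-1}}<\infty.$$

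Choose $\beta_1=\chi_R\beta$ with $\int\pi\beta_1>\ell'/2$. The bounded function $\theta=\vartheta+\omega-t\beta_1$ satisfies

$$\mathcal P_A\theta=\pi(\beta-\beta_1)+\nabla\cdot(G+tA\nabla\beta_1).$$

If $\ell(D,K/\pi)=0$, Lemma 2 gives $\int\pi\beta_1\le\int\pi(\beta-\beta_1)$, a contradiction. ∎

### C.5 Optimality of the Constants

For the left inequality in (2), take $q=0$ and $D=I/p$. Then $L=\Lambda$, and this value is positive by Lemma 4.

For the right inequality, fix a constant $q>0$ and let $\mu\to0$. Choose smooth stationary densities $\pi=\pi_\mu$ with Gaussian tails such that

$$\pi\ge c_0\ \text{ on }B_1,\qquad\int_{|x|>1}\pi\le\mu^2,$$

where $c_0>0$ does not depend on $\mu$. Put $D=\mu I/\pi$, so that $a=\mu I$. Write $\ell_0$ for losses with $J=0$, and set $c=T(d-2)|S^{d-1}|$.

Apply Lemma 1 to compactly supported approximations of $\chi=\min(1,|x|^{2-d})$. For any fields with $a'=\pi D'$ and $K'=\pi Q'$, it gives

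$$
|v|_{a'}^2+|K'v|_{a'^{-1}}^2\le\kappa\mu|v|^2\ \text{ for all }v
\quad\Longrightarrow\quad\ell_0(D',Q')\le\kappa c\mu+2\mu^2. \tag{11}
$$

For constant $\kappa$, we also have

$$\ell_0(\kappa D,0)\ge(1-o(1))\kappa c\mu. \tag{12}$$

Indeed, by (11) this loss is $O(\mu)$, so $h_t\to1$ in $L^1(B_1)$, uniformly in $t$. Inequality (10) with $W=1$ gives

$$\int|\nabla h_R|^2\ge(d-2)\rho^{d-2}\int_{S^{d-1}}h_R(\rho n,t)^2\,dn.$$

Average over $\rho\in(1-\tau,1)$, integrate in time and use (6). Letting $R\to\infty$, then $\mu\to0$, then $\tau\to0$ proves (12).

By (12) and the lower bound in (2), there is $Q_1$ with $[Q_1]_D\le2q$ and

$$\ell_0(D,Q_1)\ge(1-o(1))(1+4q^2)c\mu.$$

Now use the reference current $J=\frac12\nabla\cdot(\pi Q_1)$. For this current, $\ell(D',Q)=\ell_0(D',Q+Q_1/2)$. Taking $Q=Q_1/2$ shows that $L\ge\ell_0(D,Q_1)$.

On the other hand, if $D\preceq D'\preceq(1+q^2)D$, then the pair $(D',Q_1/2)$ satisfies (11) with $\kappa=1+2q^2$. Therefore

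$$\liminf_{\mu\to0}\frac L\Lambda\ge\frac{1+4q^2}{1+2q^2},$$

which tends to two as $q\to\infty$. This completes the proof of Theorem 1. ∎

## Appendix D. Proof of Theorem 2

*Selecting trajectories.* Put $K^0=pQ^0$, and let $X_t(y)$ be the flow of $(J+\nabla\cdot K^0)/p$. From the explosion time $\zeta(y)$ onwards, set $X_t(y)=\infty$. Each trajectory is then continuous in the one-point compactification of $\mathbb R^d$, and it depends measurably on $y$.

By Lusin's theorem, the trajectory depends continuously on $y$, in the uniform topology, on a compact set $C$ with $\int_Cp_0\ge1-\varepsilon$. We may assume that all points of $C$ have only irrational coordinates. The set

$$\Gamma=\{(X_t(y),t):y\in C,\ t<\zeta(y)\}$$

is closed in $\mathbb R^d\times[0,T]$, since it is the finite part of a compact set.

*Cutoffs with no gradient on $\Gamma$.* Every point $z$ admits a smooth function $\beta\ge0$, supported in any prescribed neighbourhood of $z$, with $\beta(z)>0$ and $\nabla_x\beta=0$ on $\Gamma$.

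If $z\notin\Gamma$, take a bump supported away from $\Gamma$. If $z=(X_{t_*}(y_*),t_*)\in\Gamma$, use the smooth flow coordinates $(y,t)$ near $z$. Choose a small open box with rational corners around $y_*$. Its boundary misses $C$, so its intersection with $C$ is compact. Let $\beta_1\ge0$ be smooth, compactly supported in the box and equal to one near this intersection. Then $\beta=\beta_1(y)\beta_2(t)$ works, for a narrow time bump $\beta_2$.

*Making the field small.* For each $z$, choose such a function supported in a set of diameter at most one on which $|K^0-K^0(z)|\le pq$. Select finitely many for each closed unit shell so that their positivity sets cover it. Normalizing them gives a locally finite partition of unity $\eta_i$, associated with points $z_i$, with $\nabla_x\eta_i=0$ on $\Gamma$. Put

$$K=K^0-\sum_i\eta_iK^0(z_i),\qquad Q=K/p.$$

Then $Q$ is smooth and skew-symmetric, and $|Q|\le q$. On $\Gamma$ we have $\nabla\cdot K=\nabla\cdot K^0$. By uniqueness for smooth ODEs, all trajectories starting in $C$ are unchanged, including their explosion times.

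*An exploding field.* It remains to find $Q^0$ for which every trajectory explodes. Write $x=(x_1,x')$. By (4), there is an integrable function $\bar p(x_1)$ that bounds both $p$ and $|\partial_tp|$. Put $C_1=\int\bar p$, choose $M>C_1+C_1/T$, and define the current

$$J^0=\Big(M-\int_0^{x_1}\partial_tp(s,x',t)\,ds\Big)e_1.$$

Along the ODE $\dot x=J^0/p$ we have $\bar p(x_1)\dot x_1\ge M-C_1$. Every trajectory therefore explodes by time $C_1/(M-C_1)<T$.

The vector field $v=J^0-J$ is divergence-free. At each time, set

$$K^0(x)=\int_0^1s^{d-2}\big[v(sx)x^\top-x\,v(sx)^\top\big]ds.$$

This field is smooth and skew-symmetric, and

$$\nabla\cdot K^0=\int_0^1\frac{d}{ds}\big[s^{d-1}v(sx)\big]ds=v.$$

Thus $Q^0=K^0/p$ produces the current $J^0$, as required. ∎

## Appendix E. Proof of Theorem 3

Recall that $u=\Phi*\partial_tp$ and $J_\phi=\nabla u$. For a tame $Q$, put $K=pQ$ and $J_*=\nabla u+\nabla\cdot K$.

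*Proof of (a).* Write $\dot m=\int H\,\partial_tp$. The single-layer potential of $H$ is

$$\int_{|x|=R}\Phi(x-y)H(x)\,dS(x)=\frac{R\,H(y)}{d+2k-2}\min\Big(1,\frac R{|y|}\Big)^{d+2k-2}.$$

Indeed, both sides are continuous, harmonic off the sphere and vanish at infinity, and their normal derivatives have the same jump. Since $\partial_nH=kH/R$ on the sphere, dominated convergence gives

$$\int_{B_R}\nabla u\cdot\nabla H=\frac kR\int_{|x|=R}uH\,dS\longrightarrow\frac{k}{d+2k-2}\,\dot m. \tag{13}$$

Rapid decay of $J_*$ gives $\int_{B_R}J_*\cdot\nabla H\to\dot m$. Finally, skew-symmetry gives

$$\int_{B_R}(\nabla\cdot K)\cdot\nabla H=\int_{|x|=R}\nabla H^\top Kn\,dS.$$

Subtracting the two limits proves (3). ∎

*Proof of (b).* Expand $\nabla\Phi(x-y)$ by Taylor's theorem for $|y|\le|x|/2$, and use rapid decay elsewhere. For every integer $M\ge0$, uniformly in $t$,

$$\nabla u=\sum_{j=0}^MU_j+O(|x|^{-d-M}),\qquad
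U_j(x,t)=\frac1{j!}\int(-y\cdot\nabla_x)^j\nabla\Phi(x)\,\partial_tp(y,t)\,dy.$$

The field $U_j$ is homogeneous in $x$ of degree $1-d-j$. Its kernel is a harmonic polynomial in $y$.

Suppose first that all harmonic moments are constant. Then every $U_j$ vanishes, so $Q=0$ is tame. For large $C$, the equation $(1+q^2)p=C(1+|x|)^{-d}$ defines a temperate envelope, which is safe by Corollary 2.

Suppose instead that some harmonic moment changes. Let $q$ be temperate and let $Q$ be tame with $|Q|\le q$. We show that $q$ is not safe.

For some homogeneous harmonic $H$, we have $\dot m\ne0$ on an interval of times. Fix a time in this interval. If every $U_j$ vanished at that time, then $\nabla u$, and hence $u$, would decay rapidly. This contradicts (13). Let $U_j$ be the first nonzero term. Since $J_*$ decays rapidly, there are a unit vector $e$, an open cone and $c>0$ such that

$$-e\cdot(\nabla\cdot K)=e\cdot(\nabla u-J_*)\ge c|x|^{1-d-j}$$

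for all large $x$ in the cone.

Take a large $x$ in a narrower cone, and put $\rho=(2+|x|)^{-N}$, with $N$ from the definition of a temperate envelope. Test this inequality against a smooth bump $\beta\ge0$ supported in $B(x,\rho)$, with $\int\beta=1$ and $\int|\nabla\beta|\le C/\rho$. Since $|K|\le pq\le\sqrt{pV}$, we obtain

$$
c'|x|^{1-d-j}\le\int e^\top K\nabla\beta
\le C(2+|x|)^{3N/2}\sqrt{V(x,t)}\,\sup_{B(x,1)}\sqrt{p_t}.
$$

The last factor decays faster than every power of $|x|$. Hence $V(x,t)\ge1$ for all large $x$ in the narrower cone. Since $d\ge3$, Lemma 4 shows that $V_tI$ is transient. This holds throughout an interval of times, so the same lemma shows that $q$ is not safe. ∎
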